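\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Heavy ball training of wide ReLU networks:\\ Full support and unconditional global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much is known about the global minimizers of two-layer ReLU networks with weight decay. Whether a gradient method without injected noise reaches one on a general dataset has remained open, even at infinite width: existing mean-field theorems need a differentiable model, and they assume that the dynamics converges. In this paper, we give a positive answer for stochastic gradient descent with Polyak's momentum, provided that the initial velocity is random, with arbitrarily small variance. For every finite dataset, every nonnegative differentiable convex loss and every momentum coefficient in $(0,1)$, we show that \emph{(i)} with small constant steps, wide networks reach and keep an almost optimal objective value, and \emph{(ii)} with small vanishing steps, all sufficiently wide finite networks converge exactly to the optimal value. No convergence assumption is made. The proof rests on the fact that a heavy ball step is onto in phase space even when the gradient is discontinuous. The results hold for all piecewise linear neurons. Within this class, we show that \emph{(iii)} they are false without momentum, and false with zero initial velocity.
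\end{abstract}

\section{Introduction}

Training a two-layer ReLU network with weight decay is a basic non-convex problem of deep learning. At large width, its optimal value is that of a convex program \citep{bach2017,pilanci2020}, and its global minimizers have strong statistical guarantees \citep{bach2017,wei2019,parhi2023}. These results apply to a trained network only if training finds a global minimizer.

The main general tool for this question is the \emph{mean-field} theory of \citet{chizat2018,chizat2020}. If the initial neurons point in all directions, then gradient flow keeps them doing so, and a suboptimal limit is impossible because some neurons would grow without bound. This theory has two restrictions. First, it assumes that the dynamics converges. Second, it needs differentiable neurons, which excludes ReLU networks on finite data. The second restriction is a real one. A discontinuous gradient can tear holes in the population of neurons, and \citet{boursier2025} use this to exhibit a three-point dataset on which gradient flow fails at arbitrarily large width. This leaves the following problem:
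\begin{center}
\emph{Does a standard gradient method, without injected noise, train wide two-layer ReLU networks\\ to global optimality on every dataset?}
\end{center}

Our starting point is the work of \citet{wu2022} on the heavy ball method with smooth bounded activations. They write each trained first-layer neuron as a deterministic function of its initial state, and they prove that this function is onto at every finite time. Full support is thus preserved, which yields the optimality of limits for three-layer networks. Their proof of surjectivity uses Brouwer's theorem, and hence continuity. We observe that, once the velocity is counted as part of the initial state, the heavy ball map is onto \emph{with no continuity at all}. Momentum therefore restores the property that the ReLU destroys. Our contributions are as follows.

\begin{enumerate}
\item We show that the mean-field heavy ball dynamics keeps positive mass in every open cone of phase space (Lemma \ref{lem:support}), and that finite networks converge to it in spite of the discontinuous gradient (Theorem \ref{thm:chaos}).
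\item We prove global convergence on every finite dataset, with both layers trained and no assumption on the behavior of the dynamics (Theorem \ref{thm:main}). The result concerns the discrete algorithm, allows shuffled mini-batches, and is exact at finite width.
\item We construct a problem with piecewise linear neurons on which gradient descent, and the heavy ball method started at rest, fail at every width (Theorem \ref{thm:fail}). The same initial weights succeed once they are given a random velocity.
\end{enumerate}

The results are qualitative: we do not bound the required width or number of steps.

\textbf{Organization of the paper.} Section \ref{sec:related} reviews earlier work, and Section \ref{sec:setup} fixes the model. Sections \ref{sec:limit} and \ref{sec:chaos} introduce the mean-field limit and relate it to finite networks. Section \ref{sec:global} contains the main theorem, Section \ref{sec:fail} the counterexample, and Section \ref{sec:discussion} the questions that remain. The longer proofs are in the appendices.

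\section{Related work}\label{sec:related}

\textbf{Noiseless mean-field training.} \citet{chizat2018,chizat2020} and \citet{wojtowytsch2020} prove that limits of the mean-field gradient flow are optimal, when they exist. They treat the ReLU when the data distribution is regular enough to smooth out the kinks. \citet{pham2021} obtain a conditional result for three layers by a topological support argument, and \citet{petit2026} extend the shallow theory beyond homogeneous nonlinearities. Our escape argument is a non-smooth, discrete-time version of the one in \citep{chizat2018}. Convergence assumptions can be avoided by injecting noise at all times \citep{mei2018,chizat2022}, or by continually adding fresh neurons \citep{wei2019}. We do neither.

\textbf{ReLU networks on finite data.} Global convergence is known in the lazy regime \citep{du2019}, also with momentum \citep{wang2021}. There the weights stay close to their initial values and do not minimize the regularized objective. Outside this regime, guarantees rely on special data, such as orthogonal inputs \citep{boursier2022} or orthogonally separable classes \citep{wangpilanci2022}. The counterexample of \citet{boursier2025} has no weight decay and uses small initial weights in which the output layer dominates. \citet{boursier2025b} find suboptimal limits under weight decay as well. \citet{wang2022} identify the stationary points of finite networks with solutions of subsampled convex programs. Our Lemma \ref{lem:finite} is a version of this fact for measures.

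\textbf{Optimization with momentum.} The closest work is \citep{wu2022}, which does not consider non-smooth neurons or weight decay. \citet{krichene2020} study mean-field momentum with Brownian noise, \citet{zhang2026} treat two-layer linear networks, and \citet{huffman2026} prove that noiseless mean-field Adam approaches the set of equilibria. It is well known that a momentum step is invertible \citep{maclaurin2015,oneill2019} and has constant Jacobian \citep{clerico2025}. What is new here is the use of this fact to obtain global optimality. To control the objective, we adapt to measures the differential inclusion method of non-smooth optimization \citep{benaim2005,davis2020,bolte2021,josz2024}, which by itself gives only stationarity.

\section{Problem setup}\label{sec:setup}

\subsection{Network architecture}

There are $N$ training samples. A neuron has parameters $\theta=(a,w)\in\R\times\R^d$, and its output on sample $i$ is $a\,h_i(w)$. For a ReLU network with inputs $x_1,\dots,x_N\in\R^d$,
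\[
h_i(w)=\max\{w\cdot x_i,0\}.
\]
We write $h=(h_1,\dots,h_N)$ and use $|\cdot|$ for the Euclidean norm. If $\rho$ is a distribution of neurons with finite second moment, its vector of predictions and its objective value are
\begin{equation}\label{eq:J}
f(\rho)=\int a\,h(w)\,d\rho,\qquad J(\rho)=R(f(\rho))+\frac\lambda2\int|\theta|^2\,d\rho .
\end{equation}
Here $R$ is the training loss and $\lambda$ is the weight decay. A network of width $n$ corresponds to $\rho=\frac1n\sum_{j=1}^n\delta_{\theta(j)}$. We set $J^*=\inf_\rho J(\rho)$, so that no network of any width does better than $J^*$.

\subsection{Training algorithm}

Each neuron has a state $z=(\theta,v)$, where $v\in\R^{d+1}$ is its velocity. Let $\rho_k$ be the distribution of the neurons at step $k$, and call $r_k=\nabla R(f(\rho_k))\in\R^N$ the \emph{residual}. Every neuron is updated by
\begin{equation}\label{eq:shb}
v_{k+1}=\beta v_k-(1-\beta)\,g_k(\theta_k),\qquad \theta_{k+1}=\theta_k+\eta_kv_{k+1},
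\end{equation}
where
\begin{equation}\label{eq:g}
g_k(\theta)=\Big(\sum_{i=1}^N\omega_{k,i}\,r_{k,i}\,h_i(w),\ \ a\sum_{i=1}^N\omega_{k,i}\,r_{k,i}\,Dh_i(w)\Big)+\lambda\theta .
\end{equation}
The vector $Dh_i(w)$ is the gradient of $h_i$, with a fixed convention at the kinks, and the weights $\omega_{k,i}$ encode the mini-batch. For $\omega\equiv1$, $g_k$ is $n$ times the gradient of the objective with respect to one neuron, which is the usual mean-field scaling. For $\eta_k\equiv\eta$, (\ref{eq:shb}) is Polyak's iteration with momentum $\beta$ and learning rate $(1-\beta)\eta$. For $\beta=0$, it is plain (stochastic) gradient descent.

\subsection{Assumptions}

A finite family of hyperplanes through the origin partitions $\R^d$ into \emph{faces}, the maximal sets on which each defining linear form has a constant sign in $\{-,0,+\}$. Each face $F$ is a convex cone that is open in its linear span $E_F$.

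\begin{assumption}\label{ass}
There are constants $K,B>0$ for which the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} (Piecewise linear neurons) The map $h$ is continuous. For some finite family of hyperplanes through the origin, it agrees on each face $F$ with a linear map $A_F:E_F\to\R^N$. Each $Dh_i$ is constant on faces, with $|Dh_i(w)|\le K$ and $Dh_i(w)\cdot w=h_i(w)$.
\item\label{A2} (Loss) The function $R:\R^N\to[0,\infty)$ is convex and differentiable, and $\lambda>0$.
\item\label{A3} (Steps and batches) The steps $\eta_k>0$ are non-increasing and $\sum_k\eta_k=\infty$. The weights $\omega_{k,i}\ge0$ are fixed in advance, and $|\sum_{l=k}^{k'}(\omega_{l,i}-1)|\le K$ for all $i$ and all $k\le k'$.
\item\label{A4} (Initialization) The initial states are i.i.d.\ with $\E|z_0|^2<B$. Their law has a density that is positive almost everywhere on a neighborhood of the origin of $\R^{2d+2}$.
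\end{enumerate}
\end{assumption}

Condition \ref{A1} holds for the ReLU on any dataset, with any value assigned to its derivative at zero. It also covers leaky ReLU, maxout, and convolutional filters followed by max pooling. Condition \ref{A2} covers the square and logistic losses. Condition \ref{A3} holds for full batches. It also holds if each epoch splits the data, in any order, into batches of size $b$, with $\omega_{k,i}=N/b$ on the current batch and $0$ elsewhere. Condition \ref{A4} holds for independent centered Gaussian or uniform coordinates of any positive variances. The random initial velocity is our only departure from common practice.

\section{Derivation of the mean-field limit}\label{sec:limit}

The mean-field dynamics is (\ref{eq:shb})--(\ref{eq:g}) for a single random neuron, with $\rho_k$ equal to the law of $\theta_k$. It is well defined by recursion, its residuals are deterministic, and $z_k$ is a deterministic function of $z_0$. We write $r_k$ and $J_k=J(\rho_k)$ for its residual and objective value, and $r_k^n$, $J^n_k$ for those of the network formed by the first $n$ initial states. A \emph{cone} is a set that is invariant under multiplication by positive scalars.

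\begin{lemma}\label{lem:support}
Let Assumption \ref{ass} hold and let $\beta\in(0,1)$. For every $k$, the law of $z_k$ has a density, and it gives positive mass to every non-empty open cone in $\R^{2d+2}$.
\end{lemma}

\begin{proof}
Step $k$ is the composition of the three maps
\[
(\theta,v)\mapsto(\theta,\beta v),\qquad(\theta,v)\mapsto(\theta,v-(1-\beta)g_k(\theta)),\qquad(\theta,v)\mapsto(\theta+\eta_kv,v).
\]
Each is a positively homogeneous Borel bijection with a Borel inverse. The first multiplies Lebesgue measure by $\beta^{d+1}$, and the other two preserve it by Fubini's theorem. Hence $z_k$ has a density. Moreover, the preimage of a non-empty open cone under $z_0\mapsto z_k$ is a cone of positive Lebesgue measure. Such a cone meets every ball around the origin in a set of positive measure, so it has positive probability by \ref{A4}.
\end{proof}

A gradient step has no such property. Take one ReLU sample with $x_1=1$, residual $-1$, no weight decay and $\eta<1$. The step is $(a,w)\mapsto(a+\eta\max\{w,0\},\,w+\eta a\mathbf 1_{w>0})$, and its image misses the cone $\{0<w<\eta a\}$.

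\section{Convergence to the mean-field limit}\label{sec:chaos}

\begin{theorem}\label{thm:chaos}
Let Assumption \ref{ass} hold and let $\beta\in(0,1)$. Almost surely, for every $k$, we have $r^n_k\to r_k$ and $J^n_k\to J_k$ as $n\to\infty$.
\end{theorem}

The usual proofs of such a statement need a Lipschitz gradient. Here Lemma \ref{lem:support} takes its place, because it shows that almost no neuron ever lands on a kink. The proof is in Appendix \ref{app:chaos}.

\section{Global convergence}\label{sec:global}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\beta\in(0,1)$ and $\delta>0$. There is $\bar\eta>0$, depending only on $h,R,\lambda,K,B,\beta,\delta$, such that the following hold whenever $\eta_0\le\bar\eta$.
\begin{enumerate}[label=(\roman*)]
\item There is a deterministic $k_0$ such that $\sup_{k\ge k_0}J_k\le J^*+\delta$ and, almost surely, for all sufficiently large $n$,
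\[
\sup_{k\ge k_0}J^n_k\le J^*+\delta .
\]
\item If moreover $\eta_k\to0$, then $J_k\to J^*$ and, almost surely, for all sufficiently large $n$,
\[
\lim_{k\to\infty}J^n_k=J^*.
\]
\end{enumerate}
\end{theorem}

All hypotheses concern the problem and the initialization, and the data need not be generic. In part \emph{(ii)}, the width is fixed and finite while $k\to\infty$.

The proof, given in Appendices \ref{app:settle} and \ref{app:global}, has three steps. The first variation of $J$ at a distribution with residual $r$ is
\begin{equation}\label{eq:V}
V_r(\theta)=a\,r\cdot h(w)+\frac\lambda2|\theta|^2,
\end{equation}
and a stationary distribution is optimal if $V_r\ge0$. First, we show that stationary distributions have only finitely many residuals, and that $r_k$ settles near one of them, say $r^*$. This replaces the convergence assumption of earlier work. Second, if $V_{r^*}$ takes a negative value, we find an open cone of states from which a neuron grows exponentially. Third, Lemma \ref{lem:support} puts mass in this cone however late the residual settles. This contradicts the bound on the weights that weight decay provides.

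As an illustration, consider regression with labels $y\in\R^N$. Let $\Gamma$ be the infimum of the variation norm $\int|a||w|\,d\rho$ over all $\rho$ with $f(\rho)=y$.

\begin{corollary}
Let $R(f)=\frac12|f-y|^2$ and $\Gamma<\infty$. In the setting of Theorem \ref{thm:main}(ii), almost surely for all sufficiently large $n$, the predictions $f^n_k$ and the weights satisfy
\[
\limsup_{k\to\infty}|f^n_k-y|^2\le2\lambda\Gamma,\qquad \limsup_{k\to\infty}\frac1n\sum_{j=1}^n|a_k(j)|\,|w_k(j)|\le\Gamma .
\]
\end{corollary}

\begin{proof}
Rescaling the neurons of an interpolating $\rho$ so that $|a|=|w|$ gives $J^*\le\lambda\Gamma$. Now use $J^n_k\to J^*$ and $|a||w|\le|\theta|^2/2$.
\end{proof}

Thus, for small $\lambda$, the trained network almost interpolates, and its limiting variation norm is no larger than that of any interpolating network.

\section{Failure without momentum or without initial velocity}\label{sec:fail}

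Let $N=2$ and $d=3$, write $w=(\alpha,\xi,\zeta)$, and set $\kappa=10^{-4}$. Consider the logistic loss with two piecewise linear features:
\begin{equation}\label{eq:example}
h_1(w)=\alpha+|\xi|-|\zeta|,\qquad h_2(w)=\tfrac14\max\{\kappa\alpha-|\xi|-|\zeta|,\,0\},\qquad R(f)=\sum_{i=1}^2\log(1+e^{-f_i}).
\end{equation}
At the kinks we use $\sgn(0)=1$, and we take $Dh_2=0$ wherever $h_2=0$. The neuron $a=t$, $w=(t,0,0)$ drives $R$ to zero as $t\to\infty$. Hence we can fix $\lambda>0$ so small that $J^*\le\frac12\log2$.

\begin{theorem}\label{thm:fail}
Consider (\ref{eq:example}) with full batches and steps as in \ref{A3}, and let $\beta\in[0,1)$. There are $q,\bar\eta>0$ such that the following holds at every finite or infinite width. If all initial velocities are zero, $\int|\theta|^2d\rho_0\le q$ and $\eta_0\le\bar\eta$, then
\[
J(\rho_k)\ge\log2\ge 2J^*\qquad\text{whenever }\ \eta_0+\dots+\eta_{k-1}\ge1 .
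\]
\end{theorem}

For $\beta=0$ the initial velocity plays no role. So, from Gaussian weights of small variance, gradient descent fails, momentum from rest fails, and momentum with a random velocity succeeds.

The mechanism is a tear, as in \citep{boursier2025}. Since Gaussian neurons can change the sign of $a$, we need two tears. The kink $\xi=0$ repels the neurons with $a>0$, and the kink $\zeta=0$ repels those with $a<0$. Together they empty the cone $\{h_2>0\}$ for good, so the second sample is never learned. The proof is in Appendix \ref{app:fail}.

\section{Discussion and future directions}\label{sec:discussion}

Momentum is usually studied for its effect on the speed of training. For non-smooth networks, it can also decide whether training succeeds. Several questions are not answered here.

\textbf{Rates.} Our proof uses compactness, and the mass provided by Lemma \ref{lem:support} can be exponentially small in $k$. We make no claim that the required width is practical.

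\textbf{Plain gradient descent.} The features in (\ref{eq:example}) are piecewise linear, but they are not single ReLUs. We do not determine whether gradient descent from Gaussian weights can fail at infinite width for single ReLUs with the square loss.

\textbf{Other models.} We use $\lambda>0$ to keep the weights bounded, and scalar output weights to obtain finitely many stationary residuals. The unregularized problem, vector-valued output weights and deeper networks need further ideas.

\begin{thebibliography}{99}\small
\bibitem[Bach(2017)]{bach2017} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem[Bena\"im et~al.(2005)]{benaim2005} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 2005.
\bibitem[Bolte and Pauwels(2021)]{bolte2021} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 2021.
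\bibitem[Boursier and Flammarion(2025)]{boursier2025} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025.
\bibitem[Boursier et~al.(2022)]{boursier2022} E.~Boursier, L.~Pillaud-Vivien, and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
\bibitem[Boursier et~al.(2025)]{boursier2025b} E.~Boursier, M.~Bowditch, M.~Englert, and R.~Lazi\'c. Benignity of loss landscape with weight decay requires both large overparametrization and initialization. arXiv preprint, 2025.
\bibitem[Chizat(2022)]{chizat2022} L.~Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[Chizat and Bach(2018)]{chizat2018} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
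\bibitem[Chizat and Bach(2020)]{chizat2020} L.~Chizat and F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. \emph{COLT}, 2020.
\bibitem[Clerico et~al.(2025)]{clerico2025} E.~Clerico, T.~Farghly, G.~Deligiannidis, B.~Guedj, and A.~Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. \emph{ALT}, 2025.
\bibitem[Davis et~al.(2020)]{davis2020} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 2020.
\bibitem[Du et~al.(2019)]{du2019} S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem[Huffman and Cohen(2026)]{huffman2026} E.~Huffman and A.~Cohen. Long-time behavior of zero-noise mean-field Adam. arXiv:2611.01658, 2026.
\bibitem[Josz and Lai(2024)]{josz2024} C.~Josz and L.~Lai. Global stability of first-order methods for coercive tame functions. \emph{Math. Program.}, 2024.
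\bibitem[Krichene et~al.(2020)]{krichene2020} W.~Krichene, K.~F. Caluya, and A.~Halder. Global convergence of second-order dynamics in two-layer neural networks. arXiv:2007.06852, 2020.
\bibitem[Maclaurin et~al.(2015)]{maclaurin2015} D.~Maclaurin, D.~Duvenaud, and R.~P. Adams. Gradient-based hyperparameter optimization through reversible learning. \emph{ICML}, 2015.
\bibitem[Mei et~al.(2018)]{mei2018} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem[O'Neill and Wright(2019)]{oneill2019} M.~O'Neill and S.~J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. \emph{Math. Program.}, 2019.
\bibitem[Parhi and Nowak(2023)]{parhi2023} R.~Parhi and R.~D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inf. Theory}, 2023.
\bibitem[Petit et~al.(2026)]{petit2026} R.~Petit, C.~Poon, and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
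\bibitem[Pham and Nguyen(2021)]{pham2021} H.~T. Pham and P.-M. Nguyen. Global convergence of three-layer neural networks in the mean field regime. \emph{ICLR}, 2021.
\bibitem[Pilanci and Ergen(2020)]{pilanci2020} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. \emph{ICML}, 2020.
\bibitem[Wang et~al.(2021)]{wang2021} J.-K. Wang, C.-H. Lin, and J.~Abernethy. A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network. \emph{ICML}, 2021.
\bibitem[Wang and Pilanci(2022)]{wangpilanci2022} Y.~Wang and M.~Pilanci. The convex geometry of backpropagation: Neural network gradient flows converge to extreme points of the dual convex program. \emph{ICLR}, 2022.
\bibitem[Wang et~al.(2022)]{wang2022} Y.~Wang, J.~Lacotte, and M.~Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks: An exact characterization of optimal solutions. \emph{ICLR}, 2022.
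\bibitem[Wei et~al.(2019)]{wei2019} C.~Wei, J.~D. Lee, Q.~Liu, and T.~Ma. Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem[Wojtowytsch(2020)]{wojtowytsch2020} S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.
\bibitem[Wu et~al.(2022)]{wu2022} D.~Wu, V.~Kungurtsev, and M.~Mondelli. Mean-field analysis for heavy ball methods: Dropout-stability, connectivity, and global convergence. arXiv:2210.06819, 2022.
\bibitem[Zhang and Peyr\'e(2026)]{zhang2026} S.~Y. Zhang and G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
\end{thebibliography}

\appendix

\paragraph{Organization of the appendix.} Appendix \ref{app:apriori} collects facts about a single neuron. Appendix \ref{app:chaos} proves Theorem \ref{thm:chaos}. Appendix \ref{app:settle} shows that the residual settles. Appendices \ref{app:global} and \ref{app:fail} prove Theorems \ref{thm:main} and \ref{thm:fail}.

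\section{A-priori estimates}\label{app:apriori}

\subsection{Calculus for piecewise linear neurons}

For $w$ in the face $F$, and for $\theta=(a,w)$ and $r\in\R^N$, define
\begin{align*}
\cD_i(w)&=\{u\in\R^d:\ |u|\le K,\ \ u\cdot w'=h_i(w')\text{ for all }w'\in F\},\\
G_r(\theta)&=\Big\{\Big(r\cdot h(w),\ a\sum_ir_iu_i\Big)+\lambda\theta:\ u_i\in\cD_i(w)\Big\}.
\end{align*}
These sets are convex and compact, and $Dh_i(w)\in\cD_i(w)$ by \ref{A1}. Each $h_i$ is $K$-Lipschitz. We write $A_F^*:\R^N\to E_F$ for the adjoint of $A_F$.

\begin{lemma}\label{lem:calc}
Assume \ref{A1} and $\lambda>0$.
\begin{enumerate}
\item (Semicontinuity) Every $w$ has a neighborhood on which $\cD_i(\cdot)\subseteq\cD_i(w)$.
\item (Euler identity) If $g\in G_r(\theta)$, then $g\cdot\theta=2V_r(\theta)$.
\item (Chain rule) Let $\theta(t)$ be a Lipschitz path. For almost every $t$, all $r$ and all $g\in G_r(\theta(t))$,
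\[
r\cdot\frac{d}{dt}\big[a\,h(w)\big]+\lambda\,\theta\cdot\dot\theta=g\cdot\dot\theta .
\]
\item (Stationary directions) Let $s\ge0$, $\theta\ne0$ and $w\in F$. If $-s\theta\in G_r(\theta)$, then
\[
|A_F^*r|=\lambda+s,\qquad a\,h(w)=-\frac{a^2}{\lambda+s}A_FA_F^*r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Non-zero signs persist near $w$. So a small neighborhood of $w$ meets only faces whose closure contains the face of $w$. The identity $u\cdot w'=h_i(w')$ extends to the closure by continuity.
\item This follows from $u_i\cdot w=h_i(w)$.
\item For each face $F$, the set $\{t:w(t)\in F\}$ has at most countably many isolated points. Take any other point of this set at which $\theta$ and $h\circ w$ are differentiable. Computing the derivatives along the set gives $\dot w\in E_F$ and $\frac{d}{dt}h_i(w)=u_i\cdot\dot w$ for all $u_i\in\cD_i(w)$. The claim follows from the product rule.
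\item Put $\mu=\lambda+s$. Then $\mu a=-r\cdot h(w)$ and $\mu w=-a\sum_ir_iu_i$. Multiplying by $a$ and by $w$ gives $\mu a^2=-a\,r\cdot h(w)=\mu|w|^2$, so $|a|=|w|\ne0$. Projecting the second equation onto $E_F$ gives $\mu w=-aA_F^*r$. Both claims follow, since $h(w)=A_Fw$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Trajectories of a single neuron}

In this subsection we assume \ref{A1}--\ref{A3} and $\beta\in[0,1)$, and we fix $\Lambda>0$. A \emph{trajectory} is a solution of (\ref{eq:shb})--(\ref{eq:g}) for an arbitrary sequence of vectors $r_k$ with $|r_k|\le\Lambda$. Positive multiples and tails of trajectories are trajectories. Since $\omega_{k,i}\le1+K$, there is a constant $L$ with $|g_k(\theta)|\le L|\theta|$.

Put $t_k=\sum_{l<k}\eta_l$, and let $k^+$ be the first index with $t_{k^+}\ge t_k+1$. We view $\theta$ as a function of time by linear interpolation of $\theta(t_k)=\theta_k$, and we set $r(t)=r_k$ on $[t_k,t_{k+1})$.

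\begin{lemma}\label{lem:bounds}
Every trajectory has the following properties.
\begin{enumerate}
\item We have $|v_k|\le\max\{|v_0|,\,L\max_{l<k}|\theta_l|\}$ and $|\theta_k|\le e^{Lt_k}\max\{|\theta_0|,|v_0|/L\}$.
\item If $4L\eta_0\le1-\beta$ and $|v_0|\le2L|\theta_0|$, then $|v_k|\le2L|\theta_k|$ for all $k$.
\item For $k<k'$,
\begin{equation}\label{eq:sum}
\Big|\theta_{k'}-\theta_k+\sum_{l=k}^{k'-1}\eta_l\,g_l(\theta_l)\Big|\le\frac{2\beta\eta_0}{1-\beta}\max_{k\le l\le k'}|v_l| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item The first bound holds because $v_{k+1}$ is a convex combination of $v_k$ and $-g_k(\theta_k)$. Hence $\max\{|v_0|/L,\max_{l\le k}|\theta_l|\}$ grows by a factor of at most $1+L\eta_k$ at step $k$.
\item If $|v_k|\le2L|\theta_k|$, then $|v_{k+1}|\le(1+\beta)L|\theta_k|$ and $|\theta_{k+1}|\ge(1-2L\eta_k)|\theta_k|\ge\frac{1+\beta}2|\theta_k|$.
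\item Write $v_{l+1}=-g_l(\theta_l)-\frac{\beta}{1-\beta}(v_{l+1}-v_l)$, multiply by $\eta_l$, and sum by parts, using that the steps are non-increasing.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:limit}
Consider a sequence of trajectories, indexed by $j$, with bounded initial states and $\eta_0^j\to0$. The paths $\theta^j$ are uniformly bounded and uniformly Lipschitz on any interval $[0,T]$. If $\theta^j\to\theta$ and $r^j\to r$ uniformly on $[0,T]$, with $r$ continuous, then
\begin{equation}\label{eq:incl}
-\dot\theta(t)\in G_{r(t)}(\theta(t))\qquad\text{for almost every }t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:bounds}(1). Fix $t<T$ at which $\theta$ is differentiable, and consider the steps $l$ with $t_l\in[t,t+\tau]$. Summation by parts and \ref{A3} give $\sum_l\eta_l\omega_{l,i}=\tau+O(\eta_0^j)$. For small $\tau$ and large $j$, Lemma \ref{lem:calc}(1) gives $Dh_i(w_l)\in\cD_i(w(t))$ at all these steps. By convexity,
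\[
\sum_l\eta_l\,\omega_{l,i}\,Dh_i(w_l)\in\big(\tau+O(\eta^j_0)\big)\,\cD_i(w(t)).
\]
Also $\theta_l=\theta(t)+o(1)$ and $r_l=r(t)+o(1)$, uniformly in $l$, as $j\to\infty$ and then $\tau\to0$. In this limit, the distance from $\tau^{-1}\sum_l\eta_lg_l(\theta_l)$ to the closed set $G_{r(t)}(\theta(t))$ therefore tends to zero. By (\ref{eq:sum}), the same average tends to $-\dot\theta(t)$.
\end{proof}

\section{Convergence to the mean-field limit}\label{app:chaos}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
Let $z^n_k(j)$ be the state of neuron $j$ in the network of width $n$, and let $z_k(j)$ be the mean-field state started from the same $z_0(j)$. We argue by induction on $k$. The case $k=0$ is the law of large numbers. Suppose that $\Delta_n=\max_{l<k}|r^n_l-r_l|\to0$ almost surely. Below, $C$ denotes constants that do not depend on $n$, $j$ or $\epsilon$.

For $\epsilon>0$, let $Z_\epsilon$ be the set of initial states $z_0$ whose mean-field weights $w_0,\dots,w_{k-1}$ are all at distance more than $\epsilon|z_0|$ from the hyperplanes of \ref{A1}. By Lemma \ref{lem:support}, $Z_\epsilon$ increases to a set of probability one as $\epsilon\downarrow0$. On an open face, the update is linear in the state and affine in the residual. Hence, once $\Delta_n$ is small in terms of $\epsilon$, induction on $l$ shows that every neuron with $z_0(j)\in Z_\epsilon$ visits the same faces as its mean-field copy before step $k$, and that
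\[
|z^n_l(j)-z_l(j)|\le C\Delta_n|z_0(j)|\qquad\text{for }l\le k .
\]
For the other neurons, both states have norm at most $C|z_0(j)|$. By the law of large numbers, almost surely,
\[
\limsup_{n\to\infty}\frac1n\sum_{j=1}^n|z^n_k(j)-z_k(j)|^2\le C\,\E\big[|z_0|^2\mathbf 1\{z_0\notin Z_\epsilon\}\big].
\]
Letting $\epsilon\downarrow0$ along a sequence shows that the left-hand side is zero. Both functions $\psi(\theta)=a\,h(w)$ and $\psi(\theta)=|\theta|^2$ satisfy $|\psi(\theta)-\psi(\theta')|\le C(|\theta|+|\theta'|)|\theta-\theta'|$. The Cauchy--Schwarz inequality and the law of large numbers for the i.i.d.\ states $z_k(j)$ then give $\frac1n\sum_j\psi(\theta^n_k(j))\to\E\psi(\theta_k)$. A differentiable convex function is continuously differentiable, so $r^n_k\to r_k$ and $J^n_k\to J_k$.
\end{proof}

\section{Settling of the residual}\label{app:settle}

In this appendix we assume \ref{A1}--\ref{A3} and $\beta\in[0,1)$. We also assume that $|\nabla R|\le\Lambda$ everywhere. This extra condition is removed in Appendix \ref{app:global}.

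A \emph{run} is the mean-field dynamics started from an \emph{arbitrary} law with finite second moment. In particular, a finite network is the run started from the empirical law of its initial states, and a tail of a run is a run. We write $r_k$, $J_k$ and $M_k=\E|z_k|^2$ for the quantities of a generic run. All thresholds below are uniform over steps, batch weights and conventions $Dh$ that satisfy \ref{A1} and \ref{A3} with the given $K$.

\subsection{Stationary measures}

Call a compactly supported finite measure $m\ge0$ on $\R^{d+1}$ \emph{stationary} if $0\in G_r(\theta)$ for $m$-almost every $\theta$, where $r=\nabla R(f(m))$. Here $f(m)$ and $J(m)$ are defined by (\ref{eq:J}). Let $\cC$ be the set of pairs $(r,J(m))$ arising from stationary measures. We call their second components \emph{critical values}.

\begin{lemma}\label{lem:finite}
The set $\cC$ is finite. If $(r,e)\in\cC$ and $V_r\ge0$ everywhere, then $e\le J^*$.
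\end{lemma}

\begin{proof}
Let $m$ be stationary, with $f=f(m)$ and residual $r$. Let $P$ be the set of faces $F$ with $m\{\theta\ne0,\ w\in F\}>0$. By Lemma \ref{lem:calc}(4) with $s=0$, there are $c_F\ge0$ such that
\[
f=-\sum_{F\in P}c_FA_FA_F^*r,\qquad |A_F^*r|=\lambda\quad\text{for all }F\in P.
\]
Let $(f',r')$ come from another stationary measure with the same set $P$. By the Cauchy--Schwarz inequality,
\[
f\cdot(r-r')=-\sum_{F\in P}c_F\big(\lambda^2-A_F^*r\cdot A_F^*r'\big)\le0,
\]
and symmetrically $f'\cdot(r'-r)\le0$. Adding these inequalities,
\[
0\ge(f-f')\cdot(r-r')=\big[R(f')-R(f)-r\cdot(f'-f)\big]+\big[R(f)-R(f')-r'\cdot(f-f')\big].
\]
Both brackets are nonnegative by convexity, so both vanish. Hence $f'$, like $f$, minimizes $u\mapsto R(u)-r\cdot u$, and so $r'=\nabla R(f')=r$. Thus $r$ is determined by $P$, for which there are finitely many choices.

By the Euler identity, $V_r=0$ holds $m$-almost everywhere. Therefore
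\[
e=J(m)=R(f)-r\cdot f=\min_u\{R(u)-r\cdot u\},
\]
which is determined by $r$. Finally, every $\rho$ satisfies $J(\rho)=R(f(\rho))-r\cdot f(\rho)+\int V_r\,d\rho\ge e+\int V_r\,d\rho$, which gives the last claim.
\end{proof}

\subsection{Descent over a unit of time}

\begin{lemma}\label{lem:window}
For all $M,\delta>0$ there are $c,\bar\eta>0$ such that every run with $\eta_k\le\bar\eta$ and $M_k\le M$ satisfies:
\begin{enumerate}
\item $J_l\le J_k+\delta$ for $k\le l\le k^+$;
\item if $\dist((r_k,J_k),\cC)\ge\delta$, then $J_{k^+}\le J_k-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By passing to tails, we may take $k=0$. Suppose that the lemma fails. Then for each $j$ there is a run with $M_0\le M$ and $\eta_0\le1/j$ that violates (1), or violates (2) with $c=1/j$.

For run $j$, weight the law of $z_0$ by $|z_0|^2$, and let $m^j$ be the image of this measure under
\[
z_0\mapsto\theta(\cdot)/|z_0|\in C([0,2];\R^{d+1}).
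\]
The measure $m^j$ has mass at most $M$. It is carried by trajectories with unit initial state, and these lie in a fixed compact set by Lemma \ref{lem:bounds}(1) and the Arzel\`a--Ascoli theorem. Along a subsequence, $m^j$ converges weakly to a finite measure $m$. Put
\[
f^j(t)=\int a(t)\,h(w(t))\,dm^j,\qquad Q^j(t)=\int|\theta(t)|^2\,dm^j .
\]
By homogeneity, their values at $t_l$ are $f(\rho_l)$ and $\E|\theta_l|^2$. These functions are uniformly Lipschitz, so they converge uniformly to the corresponding integrals $f(t)$ and $Q(t)$ against $m$. Hence the residuals converge uniformly to $r(t)=\nabla R(f(t))$, and the objective values converge uniformly to $J(t)=R(f(t))+\frac\lambda2Q(t)$.

Every path in the support of $m$ is a uniform limit of normalized trajectories of the runs. So it satisfies (\ref{eq:incl}), by Lemma \ref{lem:limit}. The chain rule with $g=-\dot\theta$ and Fubini's theorem give
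\[
\dot J(t)=-\int|\dot\theta(t)|^2\,dm\qquad\text{for almost every }t .
\]
Thus $J(t)$ is non-increasing, and (1) holds for large $j$. The runs must then violate (2), which gives $J(1)=J(0)$ and $\dist((r(0),J(0)),\cC)\ge\delta$. But if $J(1)=J(0)$, then $m$-almost every path is constant on $[0,1]$, and so is $r$. By (\ref{eq:incl}), the time-zero marginal of $m$ is stationary. Hence $(r(0),J(0))\in\cC$, a contradiction.
\end{proof}

\subsection{Behavior at large times}

\begin{proposition}\label{prop:settle}
For all $B,\delta>0$ there are $M,\bar\eta>0$ such that every run with $M_0\le B$ and $\eta_0\le\bar\eta$ satisfies:
\begin{enumerate}
\item $M_k\le M$ and $J_l\le J_k+\delta$ for all $l\ge k\ge0$;
\item for some $(r^*,e^*)\in\cC$, the pair $(r_k,J_k)$ is within $\delta$ of $(r^*,e^*)$ for all large $k$;
\item if $\eta_k\to0$, then $(r_k,J_k)$ converges to a point of $\cC$.
\end{enumerate}
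\end{proposition}

\begin{proof}
Let $B'<\infty$ be the supremum of $J$ over distributions with second moment at most $B$. If $J_l\le B'+1$ for all $l\le k$, then $\E|\theta_l|^2\le2(B'+1)/\lambda$ for these $l$, because $R\ge0$. The velocity bound of Lemma \ref{lem:bounds}(1) also holds for $L^2$ norms, with the same proof. So in this case $M_k\le M$, for a constant $M$ that does not depend on $k$ or $\delta$.

\emph{Part 1.} Choose $\delta_1\le\min\{\delta,1\}/5$ such that distinct critical values are more than $4\delta_1$ apart, and apply Lemma \ref{lem:window} with $(M,\delta_1)$. Call a level $e$ \emph{safe} if it is at distance at least $2\delta_1$ from every critical value. Every closed interval of length $4\delta_1$ contains a safe level.

Suppose that $e$ is safe, $J_k\le e$ and $M_k\le M$. Then $J_l\le e+\delta_1$ for $k\le l\le k^+$. Moreover $J_{k^+}\le e$. This follows from Lemma \ref{lem:window}(1) if $J_k\le e-\delta_1$, and from Lemma \ref{lem:window}(2) otherwise.

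Take $k=0$ and a safe $e\in[J_0,J_0+4\delta_1]$, and iterate along $0,0^+,0^{++},\dots$ By induction, $J_l\le J_0+5\delta_1\le B'+1$ and $M_l\le M$ for all $l$. The same iteration can now start at any $k$, and it gives $J_l\le J_k+5\delta_1$ for $l\ge k$.

\emph{Part 2.} We may assume that distinct points of $\cC$ are more than $3\delta$ apart. Let $c$ be given by Lemma \ref{lem:window} for $(M,\delta)$. Decrease $\bar\eta$ so that this lemma applies and part 1 holds with $c/2$ in place of $\delta$. Then $\limsup J_k\le\liminf J_k+c/2$, so $J_{k^+}>J_k-c$ for all large $k$. By Lemma \ref{lem:window}(2), $(r_k,J_k)$ is within $\delta$ of $\cC$ for all large $k$. Since $M_k\le M$, one step changes $f(\rho_k)$ and $\E|\theta_k|^2$ by $O(\eta_0)$. For small $\bar\eta$, it therefore changes $(r_k,J_k)$ by less than $\delta$, and the nearby point of $\cC$ cannot switch.

\emph{Part 3.} Apply part 2 to tails of the run, with $M$ in place of $B$ and with arbitrarily small $\delta$, and recall that $\cC$ is finite.
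\end{proof}

\section{Global convergence}\label{app:global}

\subsection{Escape from a suboptimal residual}

\begin{lemma}\label{lem:escape}
Let $|r^*|\le\Lambda$, and suppose that $V_{r^*}$ takes a negative value. There are $\delta,\bar\eta>0$ and a non-empty open cone $U\subset\R^{2d+2}$ with the following property. Every trajectory with $z_0\in U$, $\eta_0\le\bar\eta$ and $\sup_k|r_k-r^*|\le\delta$ satisfies $|\theta_k|\to\infty$ along the indices $0,0^+,0^{++},\dots$
\end{lemma}

\begin{proof}
Choose $s>0$ so small that $H(\theta)=V_{r^*}(\theta)+\frac s2|\theta|^2$ takes a negative value, and such that $\lambda+s$ is none of the finitely many numbers $|A_F^*r^*|$. Set
\[
U=\{(\theta,v):\ H(\theta)<0,\ |v|<2L|\theta|\}.
\]
Let a Lipschitz path $\theta(t)$ solve (\ref{eq:incl}) with $r\equiv r^*$ and $\theta(0)\ne0$, and put $g=-\dot\theta$. By the chain rule and the Euler identity, for almost every $t$,
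\[
\frac{d}{dt}H(\theta)=-(g+s\theta)\cdot g=-|g+s\theta|^2+s\,\theta\cdot(g+s\theta)=-|g+s\theta|^2+2sH(\theta).
\]
By Lemma \ref{lem:calc}(4) and the choice of $s$, we have $g+s\theta\ne0$ wherever $\theta\ne0$. Therefore
\begin{equation}\label{eq:strict}
H(\theta(1))<e^{2s}H(\theta(0)).
\end{equation}

We claim that, for small $\delta$ and $\bar\eta$, every trajectory with $\eta_0\le\bar\eta$, $\sup_k|r_k-r^*|\le\delta$ and $|v_0|\le2L|\theta_0|$ satisfies $H(\theta_{0^+})\le e^{2s}H(\theta_0)$. Otherwise, take counterexamples with $\delta,\bar\eta\to0$, normalized by $|\theta_0|=1$. By Lemma \ref{lem:limit}, a subsequence converges on $[0,2]$ to a solution of (\ref{eq:incl}) that contradicts (\ref{eq:strict}).

Take also $4L\bar\eta\le1-\beta$. By Lemma \ref{lem:bounds}(2), the claim applies to every tail of a trajectory started in $U$. After $p$ applications, $H\le e^{2sp}H(\theta_0)$, which tends to $-\infty$. Since $H$ is continuous, $|\theta_k|\to\infty$ along these indices.
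\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Assume first that $|\nabla R|\le\Lambda$. We may decrease $\delta$ and $\bar\eta$ freely. Since $\cC$ is finite, we can arrange that $\delta\le1$, that no critical value lies in $(J^*,J^*+\delta]$, and that Lemma \ref{lem:escape} applies with $(\delta,\bar\eta)$ to every $(r^*,e^*)\in\cC$ for which $V_{r^*}$ takes a negative value. We also arrange that Proposition \ref{prop:settle} holds with $(B,\delta/3)$.

\emph{Infinite width.} By Proposition \ref{prop:settle}(2), there are $(r^*,e^*)\in\cC$ and $k_0$ such that $(r_k,J_k)$ is within $\delta/3$ of $(r^*,e^*)$ for all $k\ge k_0$. Suppose that $V_{r^*}$ takes a negative value, and let $U$ be the cone of Lemma \ref{lem:escape}. By Lemma \ref{lem:support}, the event $\{z_{k_0}\in U\}$ has positive probability. On this event, $|\theta_k|\to\infty$ along the deterministic indices $k_0,k_0^+,\dots$ By Fatou's lemma, $\sup_kM_k=\infty$, which contradicts Proposition \ref{prop:settle}(1). Hence $V_{r^*}\ge0$, and Lemma \ref{lem:finite} gives $e^*\le J^*$. Thus $J_k\le J^*+\delta/3$ for all $k\ge k_0$.

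\emph{Finite width.} By the law of large numbers and Theorem \ref{thm:chaos}, almost surely for all large $n$,
\[
\frac1n\sum_{j=1}^n|z_0(j)|^2\le B,\qquad J^n_{k_0}\le J^*+\frac{2\delta}3 .
\]
The finite network is a run, so Proposition \ref{prop:settle}(1) gives $J^n_k\le J^*+\delta$ for all $k\ge k_0$. This proves \emph{(i)}. If $\eta_k\to0$, then by Proposition \ref{prop:settle}(3) both $J_k$ and $J^n_k$ converge to critical values. These lie in $[J^*,J^*+\delta]$, so they equal $J^*$. This proves \emph{(ii)}.

\emph{General loss.} Let $B'$ be the supremum of $J$ over distributions with second moment at most $B$. Let $S\subset\R^N$ be a closed ball that contains $f(\rho)$ whenever $\frac\lambda2\int|\theta|^2d\rho\le B'+1$. Put $\Lambda=1+\max_S|\nabla R|$ and
\[
\tilde R(f)=\min_{u}\{R(u)+\Lambda|f-u|\}.
\]
This function is convex and $\Lambda$-Lipschitz, and $0\le\tilde R\le R$. If $u$ attains the minimum, then $\tilde R(f+x)\le R(u+x)+\Lambda|f-u|$ for all $x$, with equality at $x=0$. A convex function that is touched from above by a differentiable one is differentiable at the point of contact, with the same gradient. So $\tilde R$ satisfies \ref{A2}. For $f\in S$ the minimum is attained at $u=f$, so $\tilde R$ and $R$ have the same values and gradients on $S$.

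Let $\tilde J$ be the objective with loss $\tilde R$. Any $\rho$ with $\tilde J(\rho)\le B'+1$ has $f(\rho)\in S$, and hence $\inf\tilde J=J^*$. By Proposition \ref{prop:settle}(1), all the runs for $\tilde R$ considered above satisfy $\tilde J_k\le B'+1$ at every step. They therefore coincide with the runs for $R$, and the theorem for $\tilde R$ gives the theorem for $R$.
\end{proof}

\section{Failure without momentum or without initial velocity}\label{app:fail}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
We show that every neuron has $h_2(w_k)=0$ whenever $t_k\ge1$. Then the second prediction is zero, and $J(\rho_k)\ge\log2$.

\emph{Step 1: preliminary bounds.} Write $c_{k,i}=-r_{k,i}=(1+e^{f_i(\rho_k)})^{-1}\in(0,1)$. The loss is Lipschitz, so Appendices \ref{app:apriori} and \ref{app:settle} apply. By Lemma \ref{lem:bounds}(1), we can fix $q$ so small that $c_{k,i}\in[\frac13,\frac23]$ whenever $t_k<1$. For small $\bar\eta$, Proposition \ref{prop:settle}(1) bounds $M_k$ uniformly over the runs in question. Hence $c_{k,1}\ge c_{\min}>0$ for all $k$, and $c_{k,1}$ is a uniformly Lipschitz function of $t_k$. Since $v_0=0$, Lemma \ref{lem:bounds}(2) gives $|v_k|\le2L|\theta_k|$ for every neuron.

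\emph{Step 2: a limiting path.} Suppose that the claim fails for a sequence of runs with $\eta_0\to0$. In each run, pick an offending neuron, and let $k$ be the first index with $t_k\ge1$ and $h_2(w_k)>0$. Normalize its trajectory by $|\theta_k|=1$. At each step $l<k$, either $c_{l,2}\le2c_{l,1}$ or $Dh_2(w_l)=0$. Since $h_2\ge0$ and $|Dh_2|_\infty\le\frac14$, we get
\begin{equation}\label{eq:force}
-g_l(\theta_l)=c_{l,1}\,(b_l,\ a_lu_l)-\lambda\theta_l,\qquad b_l\ge h_1(w_l),\qquad \big|u_l-(1,\sgn\xi_l,-\sgn\zeta_l)\big|_\infty\le\tfrac12 .
\end{equation}
Because $\sum_{l<k}\eta_lc_{l,1}\ge\frac13$, there is a shortest window of steps ending at $k$ on which $\sum_l\eta_lc_{l,1}\ge\frac14$. Its duration is at most $1/(4c_{\min})+\eta_0$. As $|v_l|\le2L|\theta_l|$, the trajectories are uniformly bounded and uniformly Lipschitz on these windows. After a shift of time, a subsequence of the trajectories and of the coefficients $c_{l,1}$ converges to Lipschitz functions $\theta(t)$ and $c(t)\ge c_{\min}$ on an interval $[0,T]$. They satisfy
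\begin{equation}\label{eq:end}
\int_0^Tc\,dt=\tfrac14,\qquad|\theta(T)|=1,\qquad|\xi(T)|+|\zeta(T)|\le\kappa\,\alpha(T).
\end{equation}

\emph{Step 3: the path does not stick to a repelling kink.} Suppose that $a>0$ and $\xi=0$ on a compact interval $I\subset(0,T)$ of positive length. By (\ref{eq:force}), far enough along the sequence, the $\xi$-component of $-g_l(\theta_l)$ on $I$ has the sign $\sgn\xi_l$ and magnitude at least a fixed $\epsilon>0$. If $\sgn\xi_l$ changes at some step, then the $\xi$-component of the velocity has the new sign. From then on the force and the velocity both point away from zero. So the sign changes at most once on $I$, and it is constant on one half of $I$. By (\ref{eq:sum}), $\xi_l$ moves by at least $\epsilon|I|/2-o(1)$ on that half, a contradiction. In the same way, there is no interval on which $a<0$ and $\zeta=0$.

\emph{Step 4: differential inequalities.} Replace $\theta(t)$ by $e^{\lambda(t-T)}\theta(t)$, and use $\tau=\int_0^tc\in[0,\frac14]$ as the time variable. From (\ref{eq:sum}) and (\ref{eq:force}), almost everywhere,
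\begin{equation}\label{eq:ineq}
\dot a\ge h_1(w),\qquad|\dot w|_\infty\le\tfrac32|a| .
\end{equation}
Moreover, $\frac{d}{d\tau}|\xi|\ge\frac12|a|$ where $a>0$ and $\xi\ne0$, and $\frac{d}{d\tau}|\zeta|\ge\frac12|a|$ where $a<0$ and $\zeta\neq0$. On an interval where $a>0$, the zero set of $\xi$ is therefore an initial segment, and it has length zero by Step 3. The same holds for $\zeta$ where $a<0$. Hence
\begin{equation}\label{eq:tear}
|\xi(\tau_2)|\ge\frac12\int_{\tau_1}^{\tau_2}|a|\quad\text{if }a>0\text{ on }(\tau_1,\tau_2),\qquad
|\zeta(\tau_2)|\ge\frac12\int_{\tau_1}^{\tau_2}|a|\quad\text{if }a<0\text{ on }(\tau_1,\tau_2).
\end{equation}

\emph{Step 5: contradiction.} We have $w(\frac14)\ne0$. This is clear if $a(\frac14)=0$, and it follows from (\ref{eq:tear}) otherwise. By (\ref{eq:end}), $\alpha(\frac14)>0$. Rescale the path so that $\alpha(\frac14)=1$. Then $|\xi|+|\zeta|\le\kappa$ and $h_1(w)\ge1-\kappa$ at time $\frac14$.

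Let $[\tau_0,\frac14]$ be the largest interval ending at $\frac14$ on which $h_1(w)\ge\frac12$. On it, $a$ is strictly increasing, so it is first negative and then positive, and either part may be empty. Let $\sigma_-$ and $\sigma_+$ be the integrals of $|a|$ over the two parts. By (\ref{eq:tear}) and (\ref{eq:ineq}),
\[
\sigma_+\le2\kappa,\qquad\sigma_-\le2\big(\kappa+\tfrac32\sigma_+\big)\le8\kappa .
\]
So each coordinate of $w$ varies by at most $15\kappa$ on $[\tau_0,\frac14]$, and $h_1(w)\ge1-46\kappa>\frac12$ there. By maximality, $\tau_0=0$. But then $\dot a\ge\frac12$ on an interval of length $\frac14$, which gives
\[
\sigma_-+\sigma_+\ge\frac1{128}>10\kappa .
\]
This contradicts the previous bounds and completes the proof.
\end{proof}

\end{document}
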